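# The sharp threshold for interaction screening in high-dimensional quadratic classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the interaction variables in two-class Gaussian classification, that is, of the $q$ nonzero rows of the difference of two $p\times p$ precision matrices. Fan, Kong, Li and Zheng (2015) proved exact recovery when both precision matrices are sparse and the squared row norms are of larger order than $\sqrt{(\log p)/n}$. We remove the sparsity assumption and determine the exact threshold. For covariance matrices with bounded eigenvalues and $q+\log p=o(n)$, squared row norms of order $(\log p+\sqrt{q\log p})/n$ are necessary and sufficient in the minimax sense. When the signal is measured by the likelihood lost per omitted variable, we also obtain the sharp constant. The threshold moves from $2\log p$ to $2\sqrt q(\sqrt{\log p}+\sqrt{\log q})$ as $q$ passes $\log p$. It is attained by a search over subsets that neither estimates the precision matrices nor knows $q$. When $q\log p=o(n)$, the same order is attained with no eigenvalue condition.

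## 1. Introduction

When two Gaussian classes have different covariance matrices $\Sigma_1$ and $\Sigma_2$, the Bayes rule is quadratic. Its interaction coefficients are given by the entries of $\Omega=\Sigma_2^{-1}-\Sigma_1^{-1}$. If only a set $\mathcal I$ of $q$ features takes part in interactions, then finding $\mathcal I$ reduces the number of candidate terms from order $p^2$ to order $q^2$. We ask how strong the interactions must be for this to be possible. A simple measure of their strength is
$$\rho^2=\min_{j\in\mathcal I}\|\Omega \mathbf e_j\|_2^2 .$$

Fan et al. [9] introduced innovated interaction screening (IIS), which transforms the features by estimated precision matrices and then compares variances. Their Theorem 1 shows that IIS recovers $\mathcal I$ exactly. It assumes that each precision matrix has at most $K_p$ nonzero entries per row. With bounded eigenvalues, its conditions force $n\rho^2\gg K_p^4\sqrt{n\log p}$.

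Several other approaches are available. Zhang and Wang [19] proved consistency of BIC for discriminant analysis, and Jiang and Liu [11] analyzed stepwise likelihood ratio tests under a stepwise detectability condition. Li and Liu [15] avoided precision matrices by stepwise logistic regression. Their theory covers a bounded number of relevant variables with coefficients bounded away from zero. Mohan et al. [16] and Djordjilović and Chiogna [8] proposed methods for locating the nodes responsible for a difference between graphical models.

Direct estimators of $\Omega$ were developed in [20, 18, 12, 6]. When $\Omega$ has $s_1$ nonzero entries, Cai and Zhang [6] obtain squared Frobenius error of order $s_1(\log p)/n$. This identifies $\mathcal I$ when $n\rho^2\gtrsim s_1\log p$, where $q\le s_1\le q^2$. Even an entrywise error bound of order $\sqrt{(\log p)/n}$ would require $n\rho^2\gtrsim q\log p$ when the $q\times q$ block is full.

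An example shows how much such bounds leave out. Let $\Sigma_1=I_p$, and let the nonzero block of $\Omega$ be $\delta$ times a symmetric Hadamard matrix, with $q\asymp n^{4/5}$ and $p$ polynomial in $n$. Our results recover $\mathcal I$ when $\delta$ is a large multiple of $n^{-7/10}(\log p)^{1/4}$. Here the interactions far outnumber the observations, and each is far smaller than its standard error $n^{-1/2}$.

This paper makes three contributions. First, we give a procedure that recovers $\mathcal I$ above an explicit threshold, for dense precision matrices and all $q=o(n)$ (Theorem 1). Second, we prove that the threshold is exact, including its constant (Theorem 2). The minimax condition on $\rho$ is therefore $n\rho^2\asymp\log p+\sqrt{q\log p}$. To our knowledge, neither the rate nor the constant was known. Third, we show that the order of the threshold is attainable for arbitrary positive definite covariance matrices when $q\log p=o(n)$ (Theorem 3).

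These results concern statistical limits. Our procedures search over subsets and our proofs use normality, whereas IIS is fast and its theory covers sub-Gaussian features.

We build on several known ideas. Our basic statistic is a bias-corrected form of that of Jiang and Liu [11]. The signal measure is analogous to the separation index of Shen, Pan and Zhu [17], and estimation by pairwise tests goes back to Le Cam and Birgé [2]. Lemma 3 uses a counting device in the spirit of Kleitman and Winston [13]. The lower bound reduces to the group selection problem of Butucea et al. [5]. Thresholds involving $\sqrt{\log p}+\sqrt{\log q}$ are familiar from submatrix localization with independent noise [4, 10].

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 discusses them. Section 5 proves the theorems, and the Appendix proves the auxiliary results.

## 2. Model setting and motivation

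We observe $n_k+1$ independent vectors from $N(\mu_k,\Sigma_k)$, $k=1,2$, with arbitrary unknown means. If the labels are random, we condition on them. Put $n=n_1+n_2$ and $\pi_k=n_k/n$. An orthogonal transformation within each class removes the mean and leaves an $n_k\times p$ matrix $X_k$ with independent $N(0,\Sigma_k)$ rows. Let $X$ stack $X_1$ and $X_2$, and let $W_k=X_k^TX_k$.

A subscript $S$ selects columns of a data matrix, or a principal submatrix of a square matrix. We write $\|\cdot\|$ for the Euclidean or spectral norm. The target is $\mathcal I=\{j:\Omega\mathbf e_j\ne0\}$, and $q=|\mathcal I|$.

With $\Sigma_0=\pi_1\Sigma_1+\pi_2\Sigma_2$, define
$$J(S)=\log\det\Sigma_{0,S}-\sum_{k=1}^2\pi_k\log\det\Sigma_{k,S},\qquad J(\emptyset)=0 .$$
Thus $nJ(S)$ is the population value of the likelihood ratio statistic for $\Sigma_{1,S}=\Sigma_{2,S}$. For disjoint $B$ and $S$, put
$$D(B|S)=J(S\cup B)-J(S),\qquad L(S)=D(S^c|S).$$
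The loss $L(S)$ is what is given up by keeping only the features in $S$. Our signal measure is the smallest loss per omitted interaction variable,
$$\gamma=\min_{\emptyset\ne A\subset\mathcal I}\frac{L(A^c)}{|A|}.$$

To estimate $D(j|S)$, regress feature $j$ on the features in $S$. Let $\mathrm{RSS}_k$ be the residual sum of squares computed from $X_k$, and $\mathrm{RSS}_0$ that computed from $X$. With $\nu_k=\operatorname{tr}\{(W_{1,S}+W_{2,S})^{-1}W_{k,S}\}$, set
$$\hat v_k=\frac{\mathrm{RSS}_k}{n_k-|S|},\qquad \hat v_0=\frac{\mathrm{RSS}_0+\nu_1\hat v_1+\nu_2\hat v_2}{n},\qquad \widehat D(j|S)=\log\hat v_0-\sum_{k=1}^2\pi_k\log\hat v_k .$$
The leverages $\nu_k$ charge the degrees of freedom of the pooled fit to the class that uses them. They make $\hat v_0$ unbiased whenever the two regression vectors agree.

For an ordered set $B=(j_1,\dots,j_b)$ disjoint from $C$, put
$$S_i=C\cup\{j_1,\dots,j_{i-1}\},\qquad U^\circ(B|C)=n\sum_{i=1}^b\widehat D(j_i|S_i).\tag{1}$$
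Let $U(B|C)$ be the minimum of $U^\circ(B|C)$ over the orderings of $B$, with $U(\emptyset|C)=0$.

The penalties come from chi-square tails. Let $h(x)=x-\log(1+x)$ for $x>-1$, and let $h^{-1}$ be its inverse on $[0,\infty)$. Define
$$\psi(d,t)=d\,h^{-1}(2t/d),\qquad \omega_s=\psi(s,\log p),\qquad\omega_0=0 .$$

Fix $\varepsilon\in(0,1)$ and an integer $\bar s$. For distinct sets $S,S'$ of size at most $\bar s$, with $C=S\cap S'$, say that $S$ *beats* $S'$ if
$$U(S\setminus C|C)-(1+\varepsilon)|S\setminus C|\,\omega_{|S|}>U(S'\setminus C|C)-(1+\varepsilon)|S'\setminus C|\,\omega_{|S'|}.\tag{2}$$
At most one set beats all the others. The estimator $\widehat{\mathcal I}$ is this set, or $\emptyset$ if there is none.

## 3. Sampling property of the screening procedure

### 3.1. Technical assumptions

All limits are as $n\to\infty$. The threshold is
$$\lambda=\lambda(p,q)=q\,h^{-1}\!\Big(\frac{2\log p}{q}\Big)+2\sqrt{q\log q}=\omega_q+2\sqrt{q\log q}.$$

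**Condition 1 (Dimensions).** We have $p\to\infty$, $\min(\pi_1,\pi_2)\ge\pi_*$ for a constant $\pi_*>0$, and $1\le q\le\bar s=o(n)$.

**Condition 2 (Eigenvalues).** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[1/M,M]$ for a constant $M>1$.

**Condition 3 (Signal strength).** We have $n\gamma\ge(1+2\varepsilon)\lambda(p,q)$.

The bound $\bar s$ in Condition 1 may be very crude, since it does not enter the threshold. Condition 2 allows both precision matrices to be dense. The next proposition relates Condition 3 to the row norms of $\Omega$.

**Proposition 1.** *(a) The function $J$ is nondecreasing, and $L(S)=0$ if and only if $\mathcal I\subset S$. Moreover, $L(S)\ge\gamma|\mathcal I\setminus S|$.*

*(b) Under Conditions 1 and 2, $L(S)\asymp\sum_{j\notin S}\|\Omega\mathbf e_j\|^2$, with constants depending only on $\pi_*$ and $M$. In particular, $\gamma\asymp\rho^2$.*

### 3.2. Exact recovery with unknown dense precision matrices

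**Theorem 1.** *Under Conditions 1–3, $P(\widehat{\mathcal I}=\mathcal I)\to1$, uniformly over the means and covariance matrices.*

The procedure does not use $q$, $M$ or $\gamma$. The theorem also allows $q\log p\gg n$, where sample covariance matrices need not be uniformly accurate over sets of size $q$.

We compare this with Theorem 1 of [9], for Gaussian data under Condition 2. We read the pooled variance there as the within-class one, as is needed for the population statistic to vanish outside $\mathcal I$. The two variances of the $j$th transformed feature differ by $(\Omega\Sigma_2\Omega-\Omega)_{jj}=O(\|\Omega\mathbf e_j\|)$, and similarly for the second transformation. The population statistic is quadratic in this difference.

Hence Condition 3 of [9] forces $\rho^2\gtrsim n^{-\kappa}$, and the remaining assumptions there force $n^{-\kappa}\gg K_p^4\sqrt{(\log p)/n}$. Since $q+\log p=o(n)$ in that setting, this gives $n\gamma\gg\sqrt{n\log p}\gg\lambda$. So our Condition 3 is weaker by a diverging factor, even when $K_p$ is bounded.

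### 3.3. Optimality of the threshold

Let $\mathcal P(x)$ be the class of models with $\mu_1=\mu_2=0$ that satisfy Condition 2, $|\mathcal I|=q$ and $n\gamma\ge x$.

**Theorem 2.** *Assume Condition 1, $2\le q\le p/2$ and $\log p=o(n)$. For every fixed $\varepsilon\in(0,1)$ and $M>1$,*
$$\inf_{\check{\mathcal I}}\ \sup_{\mathcal P((1-\varepsilon)\lambda)}P(\check{\mathcal I}\ne\mathcal I)\to1,$$
*where the infimum is over all estimators, including those that know $q$.*

Thus the minimax error probability passes from one to zero at $n\gamma=\lambda$. The threshold has three regimes:
$$\lambda\sim\begin{cases}2\log p,& q/\log p\to0,\\ c\,h^{-1}(2/c)\log p,& q/\log p\to c\in(0,\infty),\\ 2\sqrt q\,\big(\sqrt{\log p}+\sqrt{\log q}\big),& q/\log p\to\infty.\end{cases}$$
Combining Theorems 1 and 2 with Proposition 1(b) gives the rate for row norms.

**Corollary 1.** *Assume Condition 2 and the dimension conditions of Theorem 2. There are constants $K,c>0$, depending only on $\pi_*$ and $M$, with the following properties. Exact recovery is uniformly consistent over the models with $n\rho^2\ge K(\log p+\sqrt{q\log p})$. If $K$ is replaced by $c$, the minimax error probability tends to one.*

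### 3.4. Screening without eigenvalue conditions

Call a set $S$ with $|S|\le\bar s$ *adequate* if
$$U(B|S)\le2|B|\,\omega_{|S|+|B|}\quad\text{for all }B\subset S^c\text{ with }|B|\le\bar s .$$
Let $\widetilde{\mathcal I}$ be an adequate set of smallest size, or $\emptyset$ if there is none.

**Theorem 3.** *Assume Condition 1 and $q\log p=o(n)$. There is a constant $K$, depending only on $\pi_*$, such that $P(\widetilde{\mathcal I}=\mathcal I)\to1$ uniformly over all means and all positive definite $\Sigma_1,\Sigma_2$ with $n\gamma\ge K\lambda$.*

## 4. Discussion

Both procedures run in polynomial time when $\bar s$ is bounded. We do not expect the threshold to be attainable in polynomial time in general. Take $\Sigma_1=I_p$ and $\Sigma_2=I_p+\theta vv^T$, where $0<\theta\le1$ and the $q$ nonzero entries of $v$ are $\pm q^{-1/2}$. Then $\rho^2\asymp\theta^2/q$, so Theorem 1 finds the support of $v$ once $n\theta^2\gtrsim q^{3/2}\sqrt{\log p}+q\log p$. For $q\ll\sqrt p$, reductions from planted clique place the computational barrier for sparse principal components near $n\theta^2\asymp q^2$ [1, 3]. We offer this as evidence and do not prove a computational lower bound.

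We have not determined the threshold for sub-Gaussian features, or when $q$ is comparable to $n$. It would also be interesting to know whether the constant in Theorem 1 persists without Condition 2.

## 5. Proofs of main theorems

Write $\ell=\log p$, and take $n$ large. The constants $K,c$ may change from line to line and depend only on $\pi_*$ and $M$. All $o(\cdot)$ terms are deterministic and uniform over index sets and parameters.

### 5.1. Lemmas

The function $\psi$ is nondecreasing in each argument and homogeneous of degree one. Elementary bounds on $h$ and Chernoff's inequality give
$$\max\{2t,2\sqrt{dt}\}\le\psi(d,t)\le2t+2\sqrt{dt},\qquad P\{\chi^2_d-d>\psi(d,t)\}\le e^{-t}.\tag{3}$$
For $s\ge1$, it follows that
$$\psi(s',\ell)\le(1+o(1))\,\omega_s\quad\text{whenever } s'\le(1+o(1))s+4.\tag{4}$$
Indeed, for $s\ge\sqrt\ell$ use homogeneity. Otherwise the left side is at most $(2+o(1))\ell$, while $\omega_s\ge2\ell$.

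Let $\mathcal E(S,\eta)$ be the event
$$(1-\eta)\Sigma_{k,S}\preceq W_{k,S}/n_k\preceq(1+\eta)\Sigma_{k,S},\qquad k=1,2 .$$
We control it by the bound in [7]: for $s\le m$, the singular values of an $m\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.

For $|S|\le2\bar s$, let $P_{0,S}$ be the orthogonal projection in $\mathbb R^n$ onto the columns of $X_S$. Let $P_{k,S}$ project onto the same columns with the rows outside class $k$ set to zero. Then
$$\Pi_S=P_{1,S}+P_{2,S}-P_{0,S}$$
is almost surely a projection of rank $|S|$. If $S\subset S'$ and $d=|S'\setminus S|$, then $\Pi_{S'}-\Pi_S$ is a difference of projections of ranks $2d$ and $d$. Hence
$$\|\Pi_{S'}-\Pi_S\|\le1,\qquad\|\Pi_{S'}-\Pi_S\|_F^2\le3d.\tag{5}$$

In the notation of (1), let $\xi_i\in\mathbb R^n$ contain the standardized errors of the two within-class population regressions of feature $j_i$ on $S_i$. It is standard Gaussian, independent of $X_{S_i}$, and a function of $X_{S_i\cup\{j_i\}}$. Therefore
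$$N(B|C)=\sum_{i=1}^b\big(\xi_i^T\Pi_{S_i}\xi_i-|S_i|\big)$$
is a centered chi-square variable with $\sum_i|S_i|$ degrees of freedom. Sets are listed in increasing order unless stated otherwise.

The first lemma is a martingale form of the inequality of Laurent and Massart [14].

**Lemma 1.** *Let $\xi_i$ be standard Gaussian vectors adapted to a filtration $(\mathcal F_i)$, with $\xi_i$ independent of $\mathcal F_{i-1}$. Let the symmetric matrices $F_i$ and the vectors $g_i$ be $\mathcal F_{i-1}$-measurable, with $\|F_i\|\le c_0$. For $v,t>0$, the probability that both*
$$\Big|\sum_i(\xi_i^TF_i\xi_i-\operatorname{tr}F_i+g_i^T\xi_i)\Big|>2\sqrt{vt}+2c_0t\quad\text{and}\quad\sum_i(\|F_i\|_F^2+\|g_i\|^2)\le v$$
*hold is at most $2e^{-t}$.*

**Lemma 2.** *Assume Condition 1. Fix $C$ and a disjoint ordered set $B$ of size $b\ge1$. Let $|C|+b\le s\le2\bar s$, $t\ge b$, $D=D(B|C)$ and $\sqrt{\bar s/n}\le\eta=o(1)$. Put*
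$$\mathrm{err}=\sqrt{nDt}+\min(1,\sqrt D)\,t+\sqrt{\bar s/n}\,\big(\sqrt{bst}+t\big).$$
*Outside an event of probability $Ke^{-t}$, the following hold, with $K$ depending only on $\pi_*$.*

*(a) $U^\circ(B|C)\le nD+\min\{\psi(b(s+4),t)+7b,\ N(B|C)+Kt\}+K\,\mathrm{err}$.*

*(b) On $\mathcal E(C\cup B,\eta)$,*
$$U^\circ(B|C)\ge(1-K\eta)nD-(2+K\eta)\sqrt{bs(t+b)}-K\sqrt{nDt}-Kt .$$

A direct union bound in Lemma 2 would lose the sharp constant. The last lemma avoids this loss by showing that the influential part of any set can be chosen from a short list.

**Lemma 3.** *Assume Conditions 1 and 2. Let $f$ be one of the following functions on the subsets of $\mathcal V$:*

*(i) $\mathcal V=\mathcal I^c$ and $f(E)=D(E|C)$, for a fixed $C\subset\mathcal I$;*

*(ii) $\mathcal V=\mathcal I$ and $f(E)=\sum_{k=1}^2\log\det\Sigma_{k,B|\mathcal I\setminus E}$, for a fixed $B\subset\mathcal I^c$. Here $\Sigma_{k,B|S}$ is the conditional covariance of the features in $B$ given those in $S$.*

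*For integers $m\ge0$ and $r\ge1$, there is a family of at most $(er^2)^m$ sets such that every $E\subset\mathcal V$ of size $m$ contains a member $E_1$ of the family with*
$$f(E)-f(E_1)\le K\{f(\mathcal V)-f(\emptyset)\}/r .$$

### 5.2. Proof of Theorem 1

For $S\ne\mathcal I$ with $s=|S|\le\bar s$, write
$$A=\mathcal I\setminus S,\quad B=S\setminus\mathcal I,\quad C=S\cap\mathcal I,\quad a=|A|,\quad b=|B|,$$
and put $\Delta=nL(C)+a\omega_q+b\omega_s>0$. Since $s\ge q$ exactly when $b\ge a$, we have $(a+b)\omega_{q\vee s}\le2\Delta$. By (3),
$$(a+b)\ell\le\Delta,\qquad(a+b)\sqrt{(q\vee s)\ell}\le\Delta.\tag{6}$$
For $b\ge1$, homogeneity and (4) give
$$\psi(d,t)\le b\omega_s+o(\Delta)\quad\text{if } d\le b\{(1+o(1))s+4\}\text{ and }t\le b\ell+o((a+b)\ell).\tag{7}$$

In every union bound below, $t$ exceeds the logarithm of the number of cases with given $(a,b)$ by at least $(a+b)\log\ell$. In Step 1 only $a$ is involved. The total failure probability is thus at most $K\sum_{a+b\ge1}\ell^{-(a+b)}=o(1)$.

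**Step 1: the omitted variables.** We show that, with probability tending to one, for all $S$,
$$U(A|C)\ge nL(C)-2a\sqrt{q\log q}-o(\Delta).\tag{8}$$
For $a=0$ this is trivial, since $L(C)=0$.

With $\eta=(\bar s/n)^{1/4}$, the event $\mathcal E(\mathcal I,\eta)$ has probability tending to one. Also $D(A|C)=L(C)$ by Proposition 1(a). Apply Lemma 2(b), with size bound $q$ and $t=a(\log q+\log\ell)$, to the at most $q^a$ ordered subsets of $\mathcal I$ of size $a$. Since $\omega_q\ge2\sqrt{q\ell}$, we have $t=o(a\omega_q)$ and
$$(2+K\eta)\sqrt{aq(t+a)}\le2a\sqrt{q\log q}+o(a\omega_q).$$
Also $\sqrt{nL(C)t}=o(\Delta)$. This proves (8).

**Step 2: the added variables.** We show that, with probability tending to one, for all $S$,
$$U(B|C)\le nD(B|C)+b\omega_s+o(\Delta).\tag{9}$$
We may assume $b\ge1$. Note that $D(B|C)\le L(C)$, and set $r=\lceil\ell^3\rceil$.

*Case 1: $q\vee s\le\ell^2$.* By Lemma 3(i), $B$ is a disjoint union $B_1\cup B_2$, where $B_1$ has at most $(er^2)^b$ possible values given $(A,b)$, and
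$$D_2:=D(B_2|C\cup B_1)\le KL(C)/r .$$
Proposition 1(b) gives $L(C)\le Kq$. Hence $D_2=o(1)$ and $nD_2=o(\Delta)$. Listing $B_1$ first gives
$$U(B|C)\le U^\circ(B_1|C)+U^\circ(B_2|C\cup B_1),$$
where an empty set contributes zero.

There are at most $\exp\{K(a+b)\log\ell\}$ pairs $(A,B_1)$. Apply Lemma 2(a) to the first term with $t=K(a+b)\log\ell$. By (6), both $t$ and $\sqrt{bst}$ are $o(\Delta)$. So this term is at most $nD(B_1|C)+o(\Delta)$.

There are at most $q^ap^b$ pairs $(A,B)$, and each determines its split. Apply Lemma 2(a) to the second term with $t=b\ell+K(a+b)\log\ell$. Now $t+\sqrt{bst}=O(\Delta)$, so the two bounds on $D_2$ give $\mathrm{err}=o(\Delta)$. By (7), this term is at most $nD_2+b\omega_s+o(\Delta)$. Adding the two bounds proves (9).

*Case 2: $q\vee s>\ell^2$.* Put $t_0=2(a+b)\ell$, which is large enough for a union bound over all pairs $(A,B)$. By (6), $t_0=o(\Delta)$ and $\sqrt{bst_0}=O(\Delta)$. Lemma 2(a) gives
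$$U(B|C)\le nD(B|C)+N(B|C)+o(\Delta).$$
It remains to prove that $N(B|C)\le b\omega_s+o(\Delta)$.

Suppose first that $a+b\ge q/\sqrt\ell$. There are at most $2^qp^b$ pairs $(A,B)$. So (3) with $t=b\ell+2(a+b)\sqrt\ell$, followed by (7), gives the claim.

Suppose now that $a+b<q/\sqrt\ell$, so that $q+b=(1+o(1))s$. The function $f$ in Lemma 3(ii) satisfies $f(\mathcal I)-f(\emptyset)\le Kb$. Hence there is $A_1\subset A$, with at most $(er^2)^a$ possible values given $(B,a)$, such that $f(A)-f(A_1)\le Kb/r$.

Put $C'=\mathcal I\setminus A_1\supset C$. A union bound over $(B,A_1)$, using (3) and (7) with $t=b\ell+K(a+b)\log\ell$, gives
$$N(B|C')\le b\omega_s+o(\Delta).$$
Let $S_i'$ and $\xi_i'$ be defined from $C'$ as $S_i$ and $\xi_i$ are from $C$. Then $N(B|C)-N(B|C')=T_1+T_2-T_3$, where
$$\begin{aligned}T_1&=\sum_i\{\xi_i^T(\Pi_{S_i}-\Pi_C)\xi_i-|S_i\setminus C|\},\\ T_2&=\sum_i\langle\Pi_C(\xi_i-\xi_i'),\,\Pi_C(\xi_i+\xi_i')\rangle,\\ T_3&=\sum_i\{\xi_i'^T(\Pi_{S_i'}-\Pi_C)\xi_i'-|S_i'\setminus C|\}.\end{aligned}$$
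By (5) and Lemma 1 at level $t_0$,
$$|T_1|+|T_3|\le K\sqrt{b(a+b)t_0}+Kt_0\le K\ell^{-1/4}(a+b)\sqrt{q\ell}+Kt_0=o(\Delta).$$

To bound $T_2$, condition on $X_C$. The vectors $\xi_i,\xi_i'$ are jointly Gaussian and independent of $X_C$. Each of the two families is standard Gaussian in $\mathbb R^{nb}$, so $T_2$ has mean zero. We can therefore write $T_2=\langle G_-\zeta,G_+\zeta\rangle$, where $\zeta$ is standard Gaussian, $G_\pm\zeta$ stacks the vectors $\Pi_C(\xi_i\pm\xi_i')$, and $\|G_\pm\|\le2$.

Let $v_{ki}\ge v_{ki}'$ be the class $k$ conditional variances of feature $j_i$ given $S_i$ and $S_i'$. Different observations are independent, and a class $k$ coordinate of $\xi_i-\xi_i'$ has variance
$$2\big(1-\sqrt{v'_{ki}/v_{ki}}\big)\le\log(v_{ki}/v'_{ki}).$$
It follows that
$$\|G_-\|_F^2\le\operatorname{tr}(\Pi_C)\sum_{i,k}\log(v_{ki}/v_{ki}')=|C|\{f(A)-f(A_1)\}\le Kqb/r .$$
Lemma 1, applied to the symmetric part of $G_-^TG_+$, gives $|T_2|\le K\sqrt{qbt_0/r}+Kt_0=o(\Delta)$. This completes the proof of (9).

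**Step 3: the comparison.** We have $L(C)-D(B|C)=L(S)$, and $nL(S)\ge an\gamma\ge(1+2\varepsilon)a\lambda$. By (8) and (9), the margin of $\mathcal I$ over $S$ in (2) is at least
$$nL(S)-(1+\varepsilon)a\lambda+\varepsilon b\omega_s-o(\Delta)\ \ge\ \frac{\varepsilon}{1+2\varepsilon}\{nL(S)+b\omega_s\}-o(\Delta).$$
By Proposition 1(b), both $L(C)$ and $L(S)$ are of order $\sum_{j\in A}\|\Omega\mathbf e_j\|^2$. Thus $\Delta\le K\{nL(S)+b\omega_s\}$, and the margin is positive for every $S\ne\mathcal I$. ∎

### 5.3. Proof of Theorem 2

**Step 1: a prior.** Let $g=\lceil q/\sqrt\ell\,\rceil$, $m=q-g\ge1$ and $H=\{1,\dots,m\}$. Put
$$\sigma_1^2=1,\quad\sigma_2^2=\sqrt M,\quad\alpha_1=\frac1{\pi_1\sigma_1^2},\quad\alpha_2=-\frac1{\pi_2\sigma_2^2},\quad\alpha=\alpha_1-\alpha_2 .$$
Choose $T$ uniformly among the $g$-subsets of $H^c$. Let $u_j$, $j\in T$, be independent and uniform on the unit sphere of $\mathbb R^m$, and let $u_j=0$ otherwise. Define $\theta>0$ by $n\alpha\theta^2=(1-\varepsilon/2)\lambda$. Since $\lambda=o(n)$, we have $\theta\to0$. In class $k$, let
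$$Z_H\sim N(0,\sigma_k^2I_m),\qquad Z_j=\alpha_k\theta\,u_j^TZ_H+\zeta_j\quad(j\notin H),$$
with independent standard normal $\zeta_j$.

With probability tending to one, the matrix $(u_j)_{j\in T}$ has norm at most $K$. This is clear if $g=1$. Otherwise $m\to\infty$ and $g\le m$, and it follows by normalizing the columns of a Gaussian matrix. On this event, $\Sigma_k=\operatorname{diag}(\sigma_k^2I_m,I_{p-m})+o(1)$ in spectral norm, so Condition 2 holds.

Let $A\subset H\cup T$, $A_H=A\cap H$ and $A_T=A\cap T$. Then
$$L(A^c)=D(A_T|A_T^c)+D(A_H|A^c).$$
We evaluate both terms using (12) and (13) in the Appendix.

For the first term, $V_1=V_2=I$, the columns of $\Gamma$ are $\alpha\theta u_j$ padded with zeros, and the $H\times H$ block of $\Psi$ is $\alpha^{-1}I+o(1)$. Since $\|\Gamma\|\to0$, this term equals $(1+o(1))\alpha\theta^2|A_T|$. For the second, $V_k=\sigma_k^2I+o(1)$, so it is at least $c|A_H|$.

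The remaining features are independent standard normal in both classes. Hence $\mathcal I=H\cup T$ and $n\gamma\ge(1-\varepsilon)\lambda$. It therefore suffices to show that, under the prior, every estimator finds $T$ with probability $o(1)$.

**Step 2: reduction to a sequence model.** Let $Y$ be the $(n+2)\times m$ matrix whose rows are the observed vectors $\alpha_kZ_H^T$. It is independent of $T$ and $(u_j)$. Put $\lambda'=(1-\varepsilon/4)\lambda$. Since $\sum_k\pi_k\sigma_k^2\alpha_k^2=\alpha$ and $m=o(n)$, the matrix $R=\theta Y/\sqrt{\lambda'}$ has $\|R\|\le1$ with probability tending to one.

Consider observations
$$y_j=\sqrt{\lambda'}\,u_j+N(0,I_m),\qquad j\notin H,$$
with independent noise. When $\|R\|\le1$, adding independent $N(0,I-RR^T)$ noise to $Ry_j$ reproduces the $j$th data column. So it suffices to treat estimators based on $(y_j)$.

The likelihood ratio of $y_j$ for $j\in T$ against $j\notin T$ is strictly increasing in $\|y_j\|$. The posterior probability of a set is proportional to the product of its likelihood ratios. Thus the Bayes rule selects the $g$ largest norms, as in [5]. We show that, with probability tending to one,
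$$\max_{j\notin H\cup T}\|y_j\|^2\ge m+\omega_q-o(\lambda),\qquad\min_{j\in T}\|y_j\|^2\le m+\lambda'-2\sqrt{q\log q}+o(\lambda).\tag{10}$$
Since $\lambda'-2\sqrt{q\log q}=\omega_q-\varepsilon\lambda/4$, the Bayes rule then fails.

**Step 3: proof of (10).** By Stirling's formula, the $\chi^2_d$ density at $d+z>0$ is at least
$$c\sqrt d\,(d+z)^{-1}\exp\{-d\,h(z/d)/2\}.\tag{11}$$
Take $d=m$ and $t=\ell-2\log\ell$, and integrate over $z\in[\psi(m,t)-\sqrt m,\ \psi(m,t)]$. By (3), this interval has probability at least $ce^{-t}/t\ge c\ell/p$. There are at least $p/2$ independent null indices. Also $\psi(m,t)-\sqrt m\ge(1-o(1))\omega_q$ by (3) and (4). This proves the first inequality.

If $q\le\ell$, then $\sqrt{q\log q}=o(\lambda)$. Any one index $j\in T$ has $\|y_j\|^2=m+\lambda'+O_P(\sqrt{m+\lambda})$, which gives the second inequality.

If $q>\ell$, put $d=m-1$ and $t=\log q-\frac34\log\ell$. For $j\in T$, $\|y_j\|^2$ is the sum of independent variables $(\sqrt{\lambda'}+\zeta)^2$ and $\chi^2_d$, with $\zeta$ standard normal. The first is at most $\lambda'$ with probability at least $1/3$. Since $d\,h(-2\sqrt{t/d})/2=t+o(1)$, (11) gives
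$$P\{\chi^2_d\le d-2\sqrt{dt}+\sqrt d\}\ge ce^{-t}\ge c\ell^{1/4}/g .$$
With probability tending to one, both events occur for some $j\in T$. Finally, $2\sqrt{dt}-\sqrt d=2\sqrt{q\log q}-o(\lambda)$. This proves (10). ∎

### 5.4. Proof of Theorem 3

Here the constants depend only on $\pi_*$. For $B\subset\mathcal I^c$ of size $b$, we have $D(B|\mathcal I)=0$. Apply Lemma 2(a) with $s=q+b$ and $t=b(\ell+\log\ell)$. By (4) and a union bound, $U(B|\mathcal I)\le(1+o(1))b\omega_{q+b}$ for all such $B$ with $b\le\bar s$. So $\mathcal I$ is adequate with probability tending to one.

Let $\eta=(q\ell/n)^{1/4}+(\bar s/n)^{1/4}$. By [7] and a union bound, with probability tending to one, $\mathcal E(S',\eta)$ holds for all $|S'|\le2q$.

Let $S\ne\mathcal I$ with $|S|\le q$, and put $A=\mathcal I\setminus S$ and $a=|A|$. Then $a\ge1$, $|S\setminus\mathcal I|\le a$ and $D(A|S)=L(S)\ge a\gamma$. For each $a$, there are at most $q^a(p+1)^a$ choices of $S$ and an ordering of $A$. Lemma 2(b) with $s=2q$ and $t=4a\ell$ shows that, with probability tending to one, for all such $S$,
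$$U(A|S)\ge nL(S)/2-Ka\omega_q\ge a(n\gamma/2-K\omega_q).$$
This exceeds $4a\omega_q\ge2a\omega_{|S|+a}$ once $n\gamma/\lambda$ is larger than a constant. Then $S$ is not adequate, and so $\widetilde{\mathcal I}=\mathcal I$. ∎

## Appendix: Proofs of the proposition and lemmas

### A.1. Proof of Proposition 1

For disjoint $S,B$ and $k=0,1,2$, let $\beta_k$ and $V_k$ be the coefficient matrix and residual covariance in the regression of the features $B$ on the features $S$ under $\Sigma_k$. Put
$$\Gamma=\beta_1-\beta_2,\qquad\Psi=\{(\pi_1\Sigma_{1,S})^{-1}+(\pi_2\Sigma_{2,S})^{-1}\}^{-1}.$$
Completing the square in the pooled regression gives
$$V_0=\pi_1V_1+\pi_2V_2+\Gamma^T\Psi\Gamma,\qquad D(B|S)=\log\det V_0-\sum_{k=1}^2\pi_k\log\det V_k.\tag{12}$$
By strict concavity of $\log\det$, $D(B|S)\ge0$, with equality exactly when $\Gamma=0$ and $V_1=V_2$.

For $B=S^c$, the columns of $\Sigma_k^{-1}$ indexed by $B$ consist of the blocks $-\beta_kV_k^{-1}$ and $V_k^{-1}$. Hence $L(S)=0$ exactly when these columns of $\Omega$ vanish. With $A=\mathcal I\setminus S$, monotonicity gives $L(S)\ge L(A^c)\ge\gamma|A|$. This proves (a).

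Under Condition 2, the eigenvalues of $V_k$ and $\Psi$ are bounded above and away from zero, and $\|\beta_k\|\le K$. On such matrices, the Hessian of $-\log\det$ is bounded above and below. So (12) gives
$$D(B|S)\asymp\|\Gamma\|_F^2+\|V_1-V_2\|_F^2.\tag{13}$$
Under the same bounds, the map $(\beta,V)\mapsto(-\beta V^{-1},V^{-1})$ and its inverse are Lipschitz in Frobenius norm. Taking $B=S^c$ proves (b). ∎

### A.2. Proof of Lemma 1

Diagonalize $F_i$. For $2c_0|\theta|<1$, the conditional log moment generating function of the $i$th summand at $\theta$ is at most
$$\theta^2(\|F_i\|_F^2+\|g_i\|^2)/(1-2c_0|\theta|).$$
Apply Markov's inequality to the resulting exponential supermartingale, for each sign of $\theta$. The conclusion follows from
$$\inf_{0<\theta<1/(2c_0)}\Big\{\frac{\theta v}{1-2c_0\theta}+\frac t\theta\Big\}=2\sqrt{vt}+2c_0t .\qquad∎$$

### A.3. Proof of Lemma 2

**An exact expansion.** Consider step $i$ of (1), and drop $i$ where possible. Use (12) for the regression of $j_i$ on $S_i$, so that the $V_k$ are scalars. Write $D_i=D(j_i|S_i)$, $\Pi=\Pi_{S_i}$ and
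$$w_k=V_k/V_0\le1/\pi_*,\qquad u=1-\sum_k\pi_kw_k=\Gamma^T\Psi\Gamma/V_0 .$$
Then $D_i=u+\sum_k\pi_kh(w_k-1)$, so
$$0\le u\le D_i,\qquad|w_k-1|\le K\min(1,\sqrt{D_i}).\tag{14}$$

Let $\Lambda$ be the $n\times n$ diagonal matrix equal to $\sqrt{w_k}$ on class $k$. Let $\mathbf m\in\mathbb R^n$ have class $k$ block $X_{k,S_i}(\beta_k-\beta_0)/\sqrt{V_0}$. Then
$$(X_{j_i}-X_{S_i}\beta_0)/\sqrt{V_0}=\mathbf m+\Lambda\xi,\qquad E\|\mathbf m\|^2=nu.\tag{15}$$

Let $P_k^\perp$ be the projection onto the class $k$ coordinates minus $P_{k,S_i}$. Its rank is $d_k=n_k-|S_i|$. Put
$$z_k=\hat v_k/V_k-1=\xi^TP_k^\perp\xi/d_k-1,\qquad x=\hat v_0/V_0-1 .$$
The class $k$ diagonal block of $\Pi$ has trace $\tau_k=|S_i|-\nu_k$. Also $\mathrm{RSS}_0=\mathrm{RSS}_1+\mathrm{RSS}_2+\|\Pi X_{j_i}\|^2$ and $\Pi X_{S_i}=0$. Therefore
$$n(1+x)=\|\Pi(\mathbf m+\Lambda\xi)\|^2+\sum_k(n_k-\tau_k)w_k(1+z_k).$$
Expanding the square and using $\operatorname{tr}(\Lambda\Pi\Lambda)=\sum_k\tau_kw_k$, we obtain
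$$y:=nx-\sum_kn_kz_k=Q+R+(\|\Pi\mathbf m\|^2-nu).$$
Here $Q=\xi^T\Pi\xi-|S_i|$ and $R=\xi^TF\xi-\operatorname{tr}F+g^T\xi$, with
$$F=\Lambda\Pi\Lambda-\Pi+\sum_k\frac{n_k(w_k-1)-\tau_kw_k}{d_k}P_k^\perp,\qquad g=2\Lambda\Pi\mathbf m .$$
By the definition of $\widehat D$,
$$n\{\widehat D(j_i|S_i)-D_i\}=y+\sum_kn_kh(z_k)-nh(x).\tag{16}$$

**The remainder terms.** The matrix $(\mathbf m_1,\dots,\mathbf m_b)$ has independent centered Gaussian rows. By (15), each row is the difference of two vectors. The first consists of the successive standardized residuals under $\Sigma_0$, so its class covariances average to $I_b$ with weights $\pi_k$. The second has independent coordinates with variances at most $1/\pi_*$.

Hence the covariance of each row has norm at most $4/\pi_*$. By (14) and (15), its trace is at most $D/\pi_*$. So $\sum_i\|\mathbf m_i\|^2$ is a nonnegative Gaussian quadratic form with trace $n\sum_iu_i\le nD$ and norm at most $K\min(1,D)$. By Lemma 1, outside probability $2e^{-t}$,
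$$\sum_i(\|\mathbf m_i\|^2-nu_i)\le K\,\mathrm{err},\qquad\sum_i\|g_i\|^2\le K\{nD+\min(1,D)t\}.\tag{17}$$

By (14), $\|F_i\|\le K\{\min(1,\sqrt{D_i})+s/n\}$. Thus
$$\sum_i\|F_i\|_F^2\le n\sum_i\|F_i\|^2\le K(nD+bs^2/n).$$
Apply Lemma 1 at level $t+b\le2t$ to $\sum_i\pm R_i$ and $\sum_i\pm Q_i$, for each of the $2^b$ sign patterns. Outside probability $Ke^{-t}$,
$$\sum_i|R_i|\le K\,\mathrm{err},\qquad\sum_i|Q_i|\le2\sqrt{bs(t+b)}+4t.\tag{18}$$

**Proof of (a).** Let $G=\sum_{i,k}d_{ki}h(z_{ki})$. Sum (16) over $i$, and use $h\ge0$, (17) and (18):
$$U^\circ(B|C)\le nD+N(B|C)+(1+K\bar s/n)G+K\,\mathrm{err}.$$
The projections $\Pi,P_1^\perp,P_2^\perp$ are mutually orthogonal and have nonrandom ranks. Hence all the variables $Q_i,z_{1i},z_{2i}$ are independent.

Chernoff's inequality for the two tails gives $P\{d_kh(z_k)>2t'\}\le2e^{-t'}$ for all $t'>0$. So $d_kh(z_k)$ is stochastically dominated by $\chi^2_2+2\log2$. Therefore $G$ is dominated by $\chi^2_{4b}+3b$, and $N(B|C)+G$ is dominated by $\chi^2_d-d+7b$ with $d=\sum_i|S_i|+4b\le b(s+4)$.

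By (3), outside probability $2e^{-t}$, we have $G\le Kt$ and $N(B|C)+G\le\psi(b(s+4),t)+7b$. This proves (a).

**Proof of (b).** The sample version of (12) gives
$$\|\Pi\mathbf m\|^2=\Gamma^T(W_{1,S_i}^{-1}+W_{2,S_i}^{-1})^{-1}\Gamma/V_0 .$$
On $\mathcal E(C\cup B,\eta)$, this differs from $nu$ by at most $\eta nu\le\eta nD_i$. Schur complements are monotone, so $\mathrm{RSS}_k/(n_kV_k)$ and $\mathrm{RSS}_0/(nV_0)$ lie in $[1-\eta,1+\eta]$. Hence $|x|,|z_k|\le K\eta$.

The function $h$ is convex, and $|h'|\le K\eta$ on this range. Therefore
$$nh(x)\le nh\Big(\sum_k\pi_kz_k\Big)+K\eta|y|\le\sum_kn_kh(z_k)+K\eta|y| .$$
By (16),
$$n\widehat D(j_i|S_i)\ge nD_i-(1+K\eta)(|Q_i|+|R_i|+\eta nD_i).$$
Summing over $i$ and using (18) and $\sqrt{\bar s/n}\le\eta$ proves (b). ∎

### A.4. Proof of Lemma 3

Both functions are nondecreasing. Put $f^*=f(\mathcal V)-f(\emptyset)$. We first show that for each $S\subset\mathcal V$ there are weights $w_j(S)\ge0$, $j\in\mathcal V\setminus S$, with sum at most $Kf^*$, such that for disjoint $E,E'\subset\mathcal V\setminus S$,
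$$f(S\cup E\cup E')-f(S)\le K\Big\{f(S\cup E)-f(S)+\sum_{j\in E'}w_j(S)\Big\}.\tag{19}$$

In case (i), take $\Gamma,V_1,V_2$ from the regression of $\mathcal V\setminus S$ on $C\cup S$, and set
$$w_j(S)=\|\Gamma\mathbf e_j\|^2+2\|(V_1-V_2)\mathbf e_j\|^2 .$$
Regressing a subset of $\mathcal V\setminus S$ gives submatrices of these matrices. So both claims follow from (13).

In case (ii), let $\beta_k$ be the class $k$ coefficient matrix in the regression of $B$ on $\mathcal I\setminus S$. Let $\beta_{k,E}$ be its rows indexed by $E$, and set $w_j(S)=\sum_k\|\beta_{k,\{j\}}\|^2$. We have
$$\Sigma_{k,B|\mathcal I\setminus(S\cup E)}=\Sigma_{k,B|\mathcal I\setminus S}+\beta_{k,E}^T\,\Sigma_{k,E|\mathcal I\setminus(S\cup E)}\,\beta_{k,E}.$$
All three conditional covariances have eigenvalues in $[1/M,M]$. Hence $f(S\cup E)-f(S)\asymp\sum_{j\in E}w_j(S)$, which again gives both claims.

The lemma is trivial for $m=0$, so let $m\ge1$. Let $\mathcal H(S)$ list the $rm$ elements of $\mathcal V\setminus S$ with the largest weights, or all of them if there are fewer. Ties are broken in a fixed way. Every unlisted element has weight at most $Kf^*/(rm)$. Given $E$ of size $m$, define
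$$S^{(0)}=\emptyset,\qquad S^{(i+1)}=S^{(i)}\cup\big(E\cap\mathcal H(S^{(i)})\big).$$
For some $i<r$, we have $f(S^{(i+1)})-f(S^{(i)})\le f^*/r$. Set $E_1=S^{(i)}$. Apply (19) at $S^{(i)}$ to the sets $S^{(i+1)}\setminus S^{(i)}$ and $E\setminus S^{(i+1)}$. The latter has at most $m$ elements, all unlisted, so $f(E)-f(E_1)\le Kf^*/r$.

Finally, $E_1$ can be reconstructed from the positions of its elements in the successive lists. These form a subset of size at most $m$ of $r^2m$ positions. There are at most $\sum_{l\le m}\binom{r^2m}{l}\le(er^2)^m$ such subsets. ∎

## References

[1] Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

[2] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **42**.

[3] Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: from weak assumptions to strong hardness. arXiv:1902.07380.

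[4] Butucea, C., Ingster, Yu. and Suslina, I. (2015). Sharp variable selection of a sparse submatrix in a high-dimensional noisy matrix. *ESAIM Probab. Stat.* **19**.

[5] Butucea, C., Mammen, E., Ndaoud, M. and Tsybakov, A. B. Variable selection, monotone likelihood ratio and group sparsity. arXiv:2112.15042.

[6] Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* **49**.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.

[8] Djordjilović, V. and Chiogna, M. Searching for a source of difference in Gaussian graphical models. arXiv:1811.02503.

[9] Fan, Y., Kong, Y., Li, D. and Zheng, Z. (2015). Innovated interaction screening for high-dimensional nonlinear classification. *Ann. Statist.* **43**, 1243–1272.

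[10] Hajek, B., Wu, Y. and Xu, J. Information limits for recovering a hidden community. arXiv:1509.07859.

[11] Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42**, 1751–1786.

[12] Jiang, B., Wang, X. and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *J. Mach. Learn. Res.* **19**(31).

[13] Kleitman, D. J. and Winston, K. J. (1982). On the number of graphs without 4-cycles. *Discrete Math.* **41**.

[14] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**.

[15] Li, Y. and Liu, J. S. Robust variable and interaction selection for logistic regression and multiple index models. arXiv:1611.08649.

[16] Mohan, K., London, P., Fazel, M., Witten, D. and Lee, S.-I. (2014). Node-based learning of multiple Gaussian graphical models. *J. Mach. Learn. Res.* **15**.

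[17] Shen, X., Pan, W. and Zhu, Y. (2012). Likelihood-based selection and sharp parameter estimation. *J. Amer. Statist. Assoc.* **107**.

[18] Yuan, H., Xi, R. and Deng, M. Differential network analysis via the lasso penalized D-trace loss. arXiv:1511.09188.

[19] Zhang, Q. and Wang, H. (2011). On BIC's selection consistency for discriminant analysis. *Statist. Sinica* **21**, 731–740.

[20] Zhao, S. D., Cai, T. T. and Li, H. (2014). Direct estimation of differential networks. *Biometrika* **101**.
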